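# PAC Subset Selection Within a Constant Factor of the Bayes Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $m$ of $n$ bandit arms so that, with high probability, no rejected arm has a mean more than $\epsilon$ above that of a selected arm. The LUCB algorithm (Kalyanakrishnan et al., 2012) gives this guarantee with an expected sample complexity that adapts to the instance. We ask how close an efficient algorithm can come to the *least possible* expected sample complexity when the arms are drawn independently from known priors. We present an algorithm ("PLUCB") that, at tolerance $(2+\eta)\epsilon$, matches the expected sample complexity and the mistake probability of every algorithm at tolerance $\epsilon$, up to a factor depending on $\eta$ alone. The result is non-asymptotic, holds for all $n$ and $m$, and assumes nothing about the priors or the reward distributions. We also show that some slack in the tolerance is necessary. Without it, a constant factor is NP-hard to achieve, and is ruled out even for $m=1$ by the randomized Exponential Time Hypothesis.

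## 1. Introduction

We consider PAC subset selection, in which a learner samples the arms of an $n$-armed bandit and then returns $m$ arms that are the best up to a tolerance $\epsilon$ (Even-Dar et al., 2006; Kalyanakrishnan & Stone, 2010). Kalyanakrishnan, Tewari, Auer, and Stone (2012) determined the worst case sample complexity of this problem. They also argued that the instances met in practice are mostly easier than the worst case, and designed LUCB to have a low expected sample complexity on such instances. Later work has sharpened their gap-dependent bound for exact identification (Chen et al., 2017), and for one Gaussian arm the bounds are now tight (Aronow et al., 2026; Yao et al., 2026).

If "the instances met in practice" are described by a prior, then their question has an exact answer: the Bayes-optimal algorithm. Unfortunately it is the solution of a dynamic program whose size is exponential in $n$. The known approximations fall short of it in different ways.

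- Jang et al. (2024) and Huang et al. (2026) come within logarithmic and constant factors, respectively, for a single best arm, Gaussian priors and rewards, and small error probabilities.
- Guha & Munagala (2007) and Chawla et al. (2024) allow general independent arms, but their approximation factors multiply the *value* of the selection. Such a factor does not control a small mistake probability.
- Sellke & Valiant (2026), proving a conjecture of Guha & Munagala (2014), show that Thompson sampling makes at most twice the optimal expected number of suboptimal pulls. Their objective involves neither a tolerance nor a stopping rule.
- Closest to our problem, Al-Thani & Nagarajan (2025) obtain a constant factor for finding one near-best item, when a single query reveals an item's value exactly and no mistakes are allowed.

As our first contribution, we present the PLUCB ("posterior LUCB") algorithm. Given tolerance $(2+\eta)\epsilon$, it is within a constant factor of the Bayes-optimal algorithm for tolerance $\epsilon$ (Theorem 7). The factor depends only on $\eta$. Each arm may have its own prior and its own observation process, both arbitrary. To our knowledge no such guarantee was known, even for $m=1$.

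The tolerance is the main obstacle, since it makes many subsets acceptable and a good algorithm must find one that is cheap to verify. Suppose every mean is $0$ or $1$ with equal probability, a small fraction of the arms reveal their means at once, and the rest do so only after many samples. A rule that looks only at confidence bounds, or at the posterior of the means, cannot tell which arms to try. PLUCB therefore combines two mechanisms.

The first samples pairs of arms across the boundary of the current selection, as LUCB does. It chooses them by posterior draws, in the spirit of top-two sampling (Russo, 2016). The second turns the verification of each arm into a job of random length, and schedules these jobs by an index. Our analysis of the index uses the prevailing-charge argument for Gittins indices (Gittins, 1979; Weber, 1992; Dumitriu et al., 2003). Our randomized stopping device is a memoryless relative of the rules of Ma & Tzamos (2023). The central step is to show that, after every history, one of the two mechanisms makes progress against any rival algorithm.

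Our second contribution is a computational lower bound (Theorem 9). Under standard assumptions, no efficient algorithm achieves a constant factor if it is held to the same tolerance as its rival.

Section 2 sets up the problem. Section 3 describes and analyzes PLUCB, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Problem Setting and Terminology

**Bandits with a prior.** Let $Arms=\{1,\dots,n\}$ and $1\le m<n$. Arm $a$ has a random *tape* $(p_a,X_{a,1},X_{a,2},\dots)$. The real number $p_a$ is its hidden mean, and its $u$-th pull reveals $X_{a,u}$, which takes values in a standard Borel space. The tapes are independent. Their laws are known and otherwise arbitrary. For example, $p_a$ may have any prior on $[0,1]$, with Bernoulli($p_a$) rewards. All probabilities include the draw of the tapes. We write $p_{(1)}\ge\dots\ge p_{(n)}$ for the sorted means.

We use the following fact throughout. Suppose one or more algorithms read finite prefixes of the samples, guided by what they have seen and by external randomness. Conditional on all they have seen, the tapes remain independent, and each has its law given the prefix that was read. Indeed, for fixed external randomness, the event that the prefixes have specified lengths depends on those prefixes alone.

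**PAC subset selection.** An algorithm pulls arms sequentially, terminates with probability 1, and returns an $m$-sized set $S$. Define
$$\alpha(S,p)\stackrel{\text{def}}{=}\min_{a\in S}p_a,\qquad \beta(S,p)\stackrel{\text{def}}{=}\max_{a\notin S}p_a .$$
We call $S$ an *$\epsilon$-mistake* if $\beta(S,p)>\alpha(S,p)+\epsilon$. This is the event that the stopping rule of LUCB guards against, and it is also the criterion of Chen et al. (2016).

If $S$ is not an $\epsilon$-mistake, then every arm in $S$ has mean at least $p_{(m)}-\epsilon$, which is the Explore-$m$ requirement of Kalyanakrishnan & Stone (2010). For $m=1$ the two requirements coincide. For $m>1$ ours is stronger, and we impose it on both our algorithm and its rivals.

We say that $S$ *overlaps* if $\alpha(S,p)\le\beta(S,p)$. At most one $m$-sized set does not overlap. If $S$ overlaps, then
$$\alpha(S,p)\le p_{(m+1)}\le p_{(m)}\le\beta(S,p). \tag{1}$$

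**Problem complexity.** Given a penalty $\lambda>0$, the *risk* of an algorithm $\mathcal A$ is
$$R_\epsilon(\mathcal A)\stackrel{\text{def}}{=}\mathbb E[\text{number of pulls}]+\lambda\,\mathbb P\{\mathcal A\text{ returns an }\epsilon\text{-mistake}\}.$$
Our measure of complexity is the optimal risk $R^*_\epsilon\stackrel{\text{def}}{=}\inf_{\mathcal A}R_\epsilon(\mathcal A)$, with no limit on the computation of $\mathcal A$.

**Finite instances.** For statements about running time, we call an instance *finite* if each arm has finitely many possible means and its posterior is tracked by an explicitly listed finite Markov chain. All parameters are then rational and written in binary. An algorithm is *efficient* if each of its decisions takes time polynomial in this description and in the history.

## 3. PLUCB Algorithm

Fix $\epsilon>0$ and an integer $D\ge1$, which plays the role of $1/\eta$. Put
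$$w\stackrel{\text{def}}{=}\frac{\epsilon}{D},\qquad \epsilon'\stackrel{\text{def}}{=}2\epsilon+w,\qquad \rho\stackrel{\text{def}}{=}\frac1{6400D}.$$
Let $\mathbb P_t$ denote probability conditional on the history at the start of round $t$. Let $High^t$ be $m$ arms with the largest posterior medians, let $Low^t$ be the rest, and put
$$z_t\stackrel{\text{def}}{=}\lambda\,\mathbb P_t\{High^t\text{ is an }\epsilon\text{-mistake}\}.$$
Round $t=0,1,\dots$ has four steps, whose details follow.

1. With probability $1/(1+z_t)$, return $High^t$.
2. Mark up to four arms.
3. Choose a *level*. If it is *plausible*, run a *labelling step*, which either returns a subset or marks one more arm.
4. Pull each marked arm once.

Let $\tau$ be the number of rounds that get past Step 1. The number of pulls is at most $5\tau$.

### 3.1. Stopping Rule

**Levels.** The *level* of a number $x$ is the integer $j$ with $jw\le x<(j+1)w$. Let $Y_a$ be the $m$-th largest mean among the arms other than $a$. Define the events
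$$\begin{aligned}
TIGHT_j&\stackrel{\text{def}}{=}\{p_{(m)}\text{ has level }j,\ \ p_{(m+1)}\ge p_{(m)}-\epsilon\},\\
NEAR_{a,j}&\stackrel{\text{def}}{=}\{jw-\epsilon\le Y_a<(j+1)w\}.
\end{aligned}$$
Level $j$ is *plausible* in round $t$ if $\mathbb P_t\{TIGHT_j\}\ge\rho$.

Since $Y_a\in\{p_{(m)},p_{(m+1)}\}$, the event $TIGHT_j$ implies $NEAR_{a,j}$ for every $a$. The event $NEAR_{a,j}$ does not depend on the tape of $a$, and for each $a$ it holds for exactly $D+1$ levels.

**Labels.** At level $j$, a *select* label on arm $a$ asserts that $p_a\ge jw-\epsilon$. A *reject* label asserts that $p_a\le(j+1)w+\epsilon$. Each level has three *tasks*. A task labels each arm at most once, and is *complete* when it has met its quota.

| Task | Label issued | Quota |
|---|---|---|
| $(j,1)$ | select | $m$ |
| $(j,2)$ | reject | $n-m$ |
| $(j,3)$ | whichever is currently less likely to be false | $n$ |

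Suppose all three tasks of a level are complete. Then at most $m$ arms lack a reject label, each of these has a select label, and at least $m$ arms have a select label. Hence there is an $m$-sized set whose members all have select labels and whose non-members all have reject labels. We call such a set *consistent*. If the labels of that level are true, a consistent set is not an $\epsilon'$-mistake.

Labels are issued by coins. Fix an arm and a task. Let $\ell_u$ be $\lambda$ times the probability, given the arm's first $u$ samples, that the label the task would then issue is false. *Coin $u$* lands heads with probability $1/(1+\ell_u)$. Each coin is generated from its own independent uniform variable. To *toss* for an unlabelled arm with $u$ samples is to look at coin $u$ and to label the arm if it is heads.

A labelling step at level $j$ repeats the following.

- If all three tasks of level $j$ are complete, return a consistent set.
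- Otherwise take the first incomplete task, choose an arm that it has not labelled, and toss. On tails, mark the arm and end the step.

In addition, just before any arm is pulled in Step 4, we toss for it in every task of every level that has not labelled it, unless that coin has already been seen. Thus every observed tail is followed by a pull. Whenever a task chooses an arm with $u$ samples, coins $0,\dots,u-1$ are known to be tails and the later coins are unseen.

The stopping rule converts sample complexity into a bound on mistakes, regardless of how arms and levels are chosen.

**Theorem 1.** $\displaystyle \lambda\,\mathbb P\{\text{an }\epsilon'\text{-mistake is returned}\}\le\Big(1+\frac{15(D+1)}{\rho}\Big)\mathbb E[\tau]$.

*Proof.* If round $t$ is reached, Step 1 contributes an expected penalty of at most $z_t/(1+z_t)$. This is also the probability of getting past Step 1. So Step 1 contributes at most $\mathbb E[\tau]$ in total.

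Now fix an arm $a$, a task of level $j$, and a number $u$. Let $SEEN$ be the event that coin $u$ is tossed. Both $SEEN$ and $NEAR_{a,j}$ are determined by the other tapes, the first $u$ samples of $a$, and external randomness other than this coin. Since tails has probability $\ell_u/(1+\ell_u)$,
$$\begin{aligned}
\lambda\,\mathbb P\{NEAR_{a,j},\,SEEN,\text{ heads, label false}\}
&=\mathbb P\{NEAR_{a,j},\,SEEN,\text{ tails}\}\\
&\le\mathbb P\{NEAR_{a,j},\ a\text{ is pulled more than }u\text{ times}\}.
\end{aligned}$$
Let $Z$ count the false labels ever issued to an arm $a$ at a level $j$ for which $NEAR_{a,j}$ holds. Summing over $u$, tasks, and arms gives $\lambda\,\mathbb E[Z]\le3(D+1)\cdot5\,\mathbb E[\tau]$.

Suppose a labelling step at level $j$ returns a set. A mistake requires a false label at level $j$. Given the history, $NEAR_{a,j}$ is independent of $p_a$, and has probability at least $\rho$ because $j$ is plausible. Hence the conditional probability of a mistake is at most $1/\rho$ times the conditional expectation of $Z$. Taking expectations completes the proof. $\square$

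### 3.2. Sampling Strategy

**Pairs.** In Step 2, draw a vector of means $p'$ from the posterior. Draw another, $p''$, from the posterior conditioned on $High^t$ being an $\epsilon$-mistake. (Step 2 is reached only if $z_t>0$.) For each of the two vectors, mark its lowest arm in $High^t$ and its highest arm in $Low^t$. In Step 3, choose the level of $p'_{(m)}$.

**Indices.** It remains to say which arm a task chooses. Fix an arm and a task, and let $J\ge0$ be the number of the first coin that is heads. Stopping times below refer to this arm's samples and may be infinite. Write $\mathbb E_u$ for expectation given the first $u$ samples and $J\ge u$.

For a *prize* $\gamma\in\{2^s/n:s=0,1,\dots\}$, define
$$V_u^\gamma\stackrel{\text{def}}{=}\operatorname*{ess\,sup}_{\nu\ge u}\ \mathbb E_u\big[\gamma\,\mathbf 1[J<\nu]-(\min\{J,\nu\}-u)\big].$$
This is the value of a game in which a label earns $\gamma$, each pull costs 1, and the player may quit at any stopping time $\nu$. Every coin is heads with probability at least $1/(1+\lambda)$, so this is a discounted optimal stopping problem with bounded rewards. It is therefore optimal to quit at the first time the value is zero.

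Let $\nu_\gamma$ be the first $u\ge0$ with $V^\gamma_u=0$. It is nondecreasing in $\gamma$. It is infinite for $\gamma>\lambda$, since one toss alone earns $(\gamma-\ell_u)/(1+\ell_u)$ in expectation.

The *index* of an unlabelled arm with $u$ samples is the smallest prize $\gamma$ with $\nu_\gamma>u$. A task chooses its unlabelled arm of smallest index, breaking ties by the lowest arm number.

Let $\Gamma$ be the smallest prize with $\nu_\gamma>J$. While the arm is unlabelled, its index never decreases and never exceeds $\Gamma$.

**Lemma 2.** *For every arm and task:*

(a) *$\mathbb E_u[J-u]\le\ell_u$.*

(b) *If $u<\nu_\gamma$, then $\mathbb E_u[\min\{J,\nu_\gamma\}-u]\le\gamma\,\mathbb E_u\big[\mathbf 1[J<\nu_\gamma]\big]$.*

(c) *For every stopping time $\nu$, $\ \mathbb E\big[(\Gamma-1/n)\,\mathbf 1[J<\nu]\big]\le2\,\mathbb E[\min\{J,\nu\}]$.*

*Proof.* (a) Coin $v$ is $\ell_v$ times as likely to be tails as heads. So $\mathbb E_u[\mathbf 1[J>v]]=\mathbb E_u[\ell_v\mathbf 1[J=v]]$ for $v\ge u$, and summing gives $\mathbb E_u[J-u]=\mathbb E_u[\ell_J]$. The sequence $\ell_v$ is a bounded martingale or the minimum of two such martingales. Optional stopping yields $\mathbb E_u[\ell_J]\le\ell_u$.

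(b) Quitting at $\nu_\gamma$ attains $V_u^\gamma\ge0$.

(c) Start the game with prize $\gamma$ at time $\nu_\gamma$, provided $\nu_\gamma\le J$ and $\nu_\gamma<\nu$. Quit at $\min\{\nu,\nu_{2\gamma}\}$. The value at the start is zero, so
$$\gamma\,\mathbb P\{\nu_\gamma\le J<\min\{\nu,\nu_{2\gamma}\}\}\le\mathbb E\,\big|\{u:\nu_\gamma\le u<\min\{J,\nu,\nu_{2\gamma}\}\}\big|.$$
The event on the left is $\{\Gamma=2\gamma,\ J<\nu\}$. The sets on the right are disjoint for different prizes. Sum over $\gamma$, noting that the case $\Gamma=1/n$ contributes nothing to the claim. $\square$

### 3.3. Comparison with a Rival

Fix any *rival* algorithm with finite risk $R$ at tolerance $\epsilon$. Run it on the same tapes as PLUCB, with independent external randomness. Let it pull arm $a$ a total of $T^*_a$ times, make $T^*$ pulls overall, and return $S^*$. Let $\delta^*$ be its $\epsilon$-mistake probability, so that $R=\mathbb E[T^*]+\lambda\delta^*$. Write $\alpha^*=\alpha(S^*,p)$ and $\beta^*=\beta(S^*,p)$.

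The rival pays only one penalty even if many of its arms are misplaced, so we first set aside the runs on which many may be. Let $\pi_a$ be the posterior law of $p_a$ given the rival's final history, and define
$$F^-\stackrel{\text{def}}{=}\sum_{a\in S^*}\pi_a\big((-\infty,\beta^*-\epsilon)\big),\qquad F^+\stackrel{\text{def}}{=}\sum_{a\notin S^*}\pi_a\big((\alpha^*+\epsilon,\infty)\big).$$
Let $BAD$ be the event that $S^*$ is an $\epsilon$-mistake, or $F^->1$, or $F^+>1$.

**Lemma 3.** *$\mathbb E[\min\{1,F^\pm\}]\le2\delta^*$, and $\mathbb P\{BAD\}\le5\delta^*$.*

*Proof.* Condition on the rival's history and on the means outside $S^*$. The means inside $S^*$ are then independent, so a mistake has probability at least $1-e^{-F^-}\ge\frac12\min\{1,F^-\}$. The argument for $F^+$ is symmetric. A union bound gives the second claim. $\square$

Put $e_t\stackrel{\text{def}}{=}\mathbb P_t\{BAD\}$, and define the disjoint events
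$$E_j\stackrel{\text{def}}{=}\{S^*\text{ overlaps},\ \neg BAD,\ p_{(m)}\text{ has level }j\}.$$
Call level $j$ *justified* in round $t$ if $\mathbb P_t\{E_j\}\ge\rho$. By (1), $E_j$ implies $TIGHT_j$, so a justified level is plausible.

Call an arm *needy* in round $t$ if PLUCB has so far pulled it fewer than $T^*_a$ times. Given PLUCB's current history and the rival's final history, the means are independent, and a non-needy arm's mean still has its law under $\mathbb P_t$. This gives the following principle.

> **Swapping.** Take a set of non-needy arms determined by the two histories, and replace their means by the corresponding coordinates of an independent posterior draw. The joint law of the rival's history and the vector of means is unchanged under $\mathbb P_t$.

Our key lemma shows that when no level is justified, the pairs find a needy arm, unless the rival is itself likely to fail.

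**Lemma 4.** *Suppose $z_t>0$ and no level is justified in round $t$. Then*
$$\mathbb P_t\{\text{the draws of Step 2 mark a needy arm}\}\ge2^{-18}-\frac{3\lambda e_t}{z_t}.$$

*Proof.* We drop the superscript from $High^t$ and $Low^t$. Let $h\in High$ and $l\in Low$ be the arms marked by $p'$. Put
$$o=\mathbb P_t\{S^*\text{ overlaps}\},\qquad q=\mathbb P_t\{High\text{ overlaps}\}.$$
Since $z_t\le\lambda$, the claim is trivial unless $e_t\le1/128$, which we assume.

**Case 1: $o\le1/64$ and $q<1/2$.** With probability at least $1/4$, neither $S^*$ nor $High$ overlaps, and then $S^*=High$.

Consider an unconditioned posterior draw. Suppose that it makes $High$ an $\epsilon$-mistake, that $S^*=High$, and that neither arm it would mark is needy. Swapping all non-needy arms then makes $S^*$ an $\epsilon$-mistake, so this event has probability at most $e_t$. The vector $p''$ is such a draw, conditioned on an event of probability $z_t/\lambda$ that is independent of $S^*$. Hence $p''$ marks a needy arm with probability at least $1/4-\lambda e_t/z_t$.

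**Case 2: $o\le1/64$ and $q\ge1/2$.** Let $\alpha,\beta$ and $\alpha',\beta'$ be the values of $\alpha(High,\cdot),\beta(High,\cdot)$ at $p$ and at $p'$. These four variables are independent. Let
$$G=\{\alpha'\le\alpha,\ \ \beta'\ge\beta,\ \ \alpha'\le\beta'\}.$$
Exchanging $\alpha$ with $\alpha'$, or $\beta$ with $\beta'$, or both, preserves probabilities. The four resulting versions of $G$ cover $\{\alpha'\le\beta'\}$. Thus $\mathbb P_t\{G\}\ge q/4\ge1/8$.

Let $CROSS$ be the event that $S^*$ omits a non-needy arm of $High$ and contains a non-needy arm of $Low$. It is determined by the two histories. When it occurs, with conditional probability at least $1/4$ the first of these arms is at or above its median and the second is at or below its median. Then $S^*$ overlaps.

Let $\tilde p$ be obtained by swapping all non-needy arms using $p'$. Suppose that $G$ holds and that neither $h$ nor $l$ is needy. Under $\tilde p$, the arm $h$ is lowest in $High$, the arm $l$ is highest in $Low$, and $High$ overlaps. If $S^*$ does not overlap under $\tilde p$, then $S^*\ne High$, so $S^*$ omits $h$ and contains $l$. In that case $CROSS$ occurs. Therefore
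$$\begin{aligned}
\mathbb P_t\{G,\ h\text{ and }l\text{ not needy}\}
&\le\mathbb P_t\{CROSS\}+\mathbb P_t\{\neg CROSS,\ S^*\text{ overlaps under }\tilde p\}\\
&\le4\,\mathbb P_t\{CROSS,\ S^*\text{ overlaps}\}+\mathbb P_t\{\neg CROSS,\ S^*\text{ overlaps}\}\\
&\le 4o\le1/16.
\end{aligned}$$
So $h$ or $l$ is needy with probability at least $1/16$.

**Case 3: $o>1/64$.** Define a measure by $\mu(I)=\mathbb P_t\{\bigcup_jE_j,\ p_{(m)}\in I\}$. Its total mass is at least $o-e_t\ge b$, where $b=1/128$. A closed interval of length $4\epsilon$ meets at most $5D$ levels. As no level is justified, its mass is at most $5D\rho=b/10$.

Choose $c$ so that the medians of $High$ are at least $c$ and those of $Low$ are at most $c$. One of the half-lines $(-\infty,c-\epsilon)$ and $(c+\epsilon,\infty)$ has mass at least $0.45b$. Call it $H$. Under $\mu\otimes\mu$, the pairs $(x,x')\in H^2$ with $x'<x-2\epsilon$ have mass at least
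$$\tfrac12(0.45b)(0.45b-0.1b)>2^{-18},$$
and the same holds for the pairs with $x'>x+2\epsilon$.

Suppose first that $H=(-\infty,c-\epsilon)$. With probability at least $2^{-18}$, the set $S^*$ overlaps, $p_{(m)}<c-\epsilon$, and $p'_{(m)}<p_{(m)}-2\epsilon$. Since $p'_h\le p'_{(m)}$, it follows from (1) that
$$p'_h<\beta^*-\epsilon\qquad\text{and}\qquad c>\alpha^*+\epsilon. \tag{2}$$
We bound the probability that (2) holds and $h$ is not needy.

- If $h\in S^*$, then swapping just the non-needy arms of $S^*$ produces an $\epsilon$-mistake. This has probability at most $e_t$.
- If $h\notin S^*$, then $S^*$ omits a non-needy arm of $High$, and $c>\alpha^*+\epsilon$. This event is determined by the two histories and the means inside $S^*$. Given these, such an arm has mean at least $c$ with probability at least $1/2$, which makes $S^*$ an $\epsilon$-mistake. So the event has probability at most $2e_t$.

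Hence $h$ is needy with probability at least $2^{-18}-3e_t$.

Suppose instead that $H=(c+\epsilon,\infty)$. Recall that $E_j$ implies $TIGHT_j$. So with probability at least $2^{-18}$, the set $S^*$ overlaps, $p_{(m)}>c+\epsilon$, and $p'_{(m+1)}\ge p'_{(m)}-\epsilon>p_{(m)}+\epsilon$. Since $p'_l\ge p'_{(m+1)}$, we obtain $p'_l>\alpha^*+\epsilon$ and $c<\beta^*-\epsilon$. This is the mirror image of (2), and the same two bounds show that $l$ is needy with probability at least $2^{-18}-3e_t$. $\square$

### 3.4. Expected Sample Complexity

We now bound the work done at justified levels. Let $N$ be the number of labelling steps that are run at a level justified in their round and that mark an arm. Write $\Gamma_{a,j,i}$ for the variable $\Gamma$ of arm $a$ in task $(j,i)$. Put
$$Q_1=S^*,\qquad Q_2=Arms\setminus S^*,\qquad Q_3=Arms,$$
so that $|Q_i|$ is the quota of task $(j,i)$.

**Lemma 5.** $\displaystyle\mathbb E[N]\le\frac2\rho\sum_j\sum_{i=1}^3\mathbb E\Big[\mathbf 1[E_j]\sum_{a\in Q_i}\Gamma_{a,j,i}\Big]$.

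*Proof.* Fix a task $(j,i)$ and a prize $\gamma$. Consider the first moment at which the task chooses an arm of index $\gamma$ in a round where $j$ is justified. Let $d_\gamma$ be the number of labels the task still needs at that moment, and let $d_\gamma=0$ if there is no such moment. We claim that, conditional on everything seen by then, the task goes on to mark arms at index $\gamma$ at most $\gamma d_\gamma$ times in expectation.

List the unlabelled arms of index $\gamma$ at that moment as $a_1<a_2<\cdots$. No unlabelled arm has a smaller index, and indices never decrease, so no other arm will be chosen at index $\gamma$. Call a listed arm *successful* if $J<\nu_\gamma$ for that arm.

If $a_k$ is chosen at index $\gamma$, then each earlier listed arm has been labelled or has reached $\nu_\gamma$ samples. In either case it has been labelled if it is successful. Since the task is incomplete, fewer than $d_\gamma$ of the earlier arms are successful. Moreover, if $a_k$ has $u$ samples at the moment considered, it is marked at index $\gamma$ at most $\min\{J,\nu_\gamma\}-u$ times. The listed arms are conditionally independent. By Lemma 2(b), the expected number of marks is at most
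$$\gamma\sum_k\mathbb P\{a_k\text{ is successful, and fewer than }d_\gamma\text{ earlier arms are}\}\le\gamma d_\gamma ,$$
as claimed.

Between the start of the round and the moment considered, only external randomness is revealed. So $E_j$ still has conditional probability at least $\rho$ at that moment, and
$$\mathbb E[\gamma d_\gamma]\le\frac1\rho\,\mathbb E\big[\mathbf 1[E_j]\,\gamma d_\gamma\big].$$
At that moment, at least $d_\gamma$ arms of $Q_i$ are unlabelled, and each of them has $\Gamma_{a,j,i}\ge\gamma$. Since the prizes double, $\sum_\gamma\gamma d_\gamma\le2\sum_{a\in Q_i}\Gamma_{a,j,i}$. Summing over prizes and tasks proves the lemma. $\square$

The next lemma charges these final indices to the rival. The events $NEAR_{a,j}$ ensure that each of its pulls is charged at only $D+1$ levels.

**Lemma 6.** $\displaystyle\sum_j\sum_{i=1}^3\mathbb E\Big[\mathbf 1[E_j]\sum_{a\in Q_i}\Gamma_{a,j,i}\Big]\le4+16(D+1)R$.

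*Proof.* Split the sum into four parts: $a\in S^*$ with $i=1$ or $i=3$, and $a\notin S^*$ with $i=2$ or $i=3$. We show that each part is at most $1+4(D+1)R$.

Fix $a$, $j$, and $i\in\{1,3\}$, and write $\Gamma=\Gamma_{a,j,i}$. Define
$$B=NEAR_{a,j}\cap\{a\in S^*,\ \beta^*\ge jw,\ F^-\le1\}.$$
By (1), $B$ contains $E_j\cap\{a\in S^*\}$.

Condition on the other arms' tapes and on the rival's external randomness. Then $NEAR_{a,j}$ is determined, $T_a^*$ is a stopping time for arm $a$, and $B$ is determined by the first $T^*_a$ samples. We may therefore define a stopping time
$$\nu=\begin{cases}0&\text{if }\neg NEAR_{a,j},\\ \infty&\text{on }B,\\ T^*_a&\text{otherwise.}\end{cases}$$
Applying Lemma 2(c), and then Lemma 2(a) at time $T_a^*$, we get
$$\begin{aligned}
\tfrac12\,\mathbb E\big[\mathbf 1[B](\Gamma-1/n)\big]
&\le\mathbb E\big[\mathbf 1[NEAR_{a,j}]\,T_a^*\big]+\mathbb E\big[\mathbf 1[B]\,(J-T^*_a)^+\big]\\
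&\le\mathbb E\big[\mathbf 1[NEAR_{a,j}]\,T_a^*\big]+\lambda\,\mathbb P\{B,\ p_a<jw-\epsilon\}\\
&\le\mathbb E\Big[\mathbf 1[NEAR_{a,j}]\big(T_a^*+\lambda\,\mathbf 1[a\in S^*,\,F^-\le1,\,p_a<\beta^*-\epsilon]\big)\Big].
\end{aligned}$$
Summed over $j$ and $a$, the last expression equals
$$(D+1)\Big(\mathbb E[T^*]+\lambda\,\mathbb E\big[F^-\mathbf 1[F^-\le1]\big]\Big),$$
which is at most $2(D+1)R$ by Lemma 3. Since $\Gamma\ge1/n$, we may replace $B$ on the left by $E_j\cap\{a\in S^*\}$. Restoring the terms $1/n$ then adds at most $\sum_j\mathbb P\{E_j\}\le1$.

For $a\notin S^*$ and $i\in\{2,3\}$, the argument is the same with $B=NEAR_{a,j}\cap\{a\notin S^*,\ \alpha^*\le(j+1)w,\ F^+\le1\}$. $\square$

We can now prove our main result.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $n$, $m$, $\epsilon$, $\lambda$, and $D$, and for all independent arms,*
$$R_{(2+1/D)\epsilon}(\mathrm{PLUCB})\le C\,D^5\,(1+R^*_\epsilon).$$
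*On finite instances, PLUCB is efficient.*

*Proof.* Fix a rival with risk $R$. Write $\tau=\tau_0+\tau_1$, where $\tau_1$ counts the rounds that have a justified level.

Step 2 marks a needy arm in at most $T^*+1$ rounds. This is because each such round, except possibly the last round of the run, reads a new sample that the rival also reads. Next, the odds of getting past Step 1 are $z_t$ to 1, so
$$\mathbb E\sum_{t<\tau}\frac{e_t}{z_t}\le\sum_t\mathbb P\{BAD,\ \text{Step 1 returns in round }t\}\le5\delta^*.$$
Lemma 4 therefore gives
$$2^{-18}\,\mathbb E[\tau_0]\le\mathbb E[T^*]+1+15\lambda\delta^*\le1+15R.$$

In a round counted by $\tau_1$, Step 3 chooses a justified level with probability at least $\rho$. The labelling step then marks an arm or ends the run. By Lemmas 5 and 6,
$$\rho\,\mathbb E[\tau_1]\le1+\mathbb E[N]\le1+\frac2\rho\big(4+16(D+1)R\big).$$
Hence $\mathbb E[\tau]=O(D^3(1+R))$, and in particular PLUCB terminates with probability 1. By Theorem 1, its risk at tolerance $\epsilon'$ is at most
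$$\Big(6+\frac{15(D+1)}{\rho}\Big)\mathbb E[\tau]=O\big(D^5(1+R)\big).$$
Take the infimum over rivals.

On a finite instance, only the levels that contain a possible mean need to be maintained. The medians, the number $z_t$, and the marked pairs are computed from the laws of minima and maxima of independent finite variables. The probability of $TIGHT_j$ follows from a dynamic program that counts the arms above two thresholds. Each value function $V^\gamma$ is the solution of a linear program over one arm's chain, and no prize beyond the first one exceeding $\lambda$ is used. $\square$

Taking $D=1$ gives a statement in PAC form.

**Corollary 8.** *Suppose some algorithm has expected sample complexity at most $M\ge1$ and makes an $\epsilon$-mistake with probability at most $\delta$. Then PLUCB, run with $\lambda=M/\delta$, has expected sample complexity $O(M)$ and makes a $3\epsilon$-mistake with probability $O(\delta)$. The implied constants are absolute.*

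*Proof.* Here $1+R^*_\epsilon\le3M$, so each of the two terms in PLUCB's risk is at most $3CM$. $\square$

The value of $M$ need not be known. For every $\lambda$, Theorem 7 bounds the expected number of pulls by $C(1+M+\lambda\delta)$ and the mistake probability by $C\delta+C(1+M)/\lambda$. Take the first $\lambda\in\{1,2,4,\dots\}$ for which the mistake probability, a quantity determined by the prior, is at most $2C\delta$. Then $\lambda\le2(1+M)/\delta$, and the expected sample complexity is $O(M)$.

## 4. Computational Lower Bound

Theorem 7 allows PLUCB a larger tolerance than its rival. We now show that an efficient algorithm cannot do without some such allowance.

**Theorem 9.** *Fix a rational $\epsilon\in(0,1/2)$ and an integer $c\ge1$. Suppose that an efficient, possibly randomized, algorithm $\mathcal A$ satisfies $R_\epsilon(\mathcal A)\le c\,(1+R_\epsilon^*)$.*

(a) *If this holds on all finite instances, then $\mathrm{NP}=\mathrm{RP}$.*

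(b) *If this holds on all finite instances with $m=1$, then the randomized Exponential Time Hypothesis is false.*

In part (a) the difficulty lies in choosing the subset. In part (b) that choice is easy, and the difficulty lies in the sampling strategy.

### 4.1. Bandit Instances

Given an integer $r$ and a number $0<\zeta\le1/4$, define for $k=1,\dots,r$:
$$up_k=\frac12+\frac{k\epsilon}{r},\qquad down_k=up_k-\epsilon-\frac{\epsilon}{2r}.$$
Among these values and $1/2$, a difference exceeds $\epsilon$ exactly when it is $up_{k'}-down_k$ with $k'\ge k$.

We say that an arm *may rise at $k$* if its mean is $up_k$ with probability $\zeta^k$. It *may fall at $k$* if its mean is $down_k$ with probability $\zeta^{r+1-k}$. For any one arm these probabilities total less than 1.

For two different arms, a fall and a rise at the same $k$ have joint probability $\zeta^{r+1}$. A fall at $k$ and a rise at $k'>k$ have joint probability smaller by the factor $\zeta^{k'-k}$. So, to first order, the priors can specify which arms threaten which.

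### 4.2. Bound

#### 4.2.1. Subsets

We reduce from the clique problem by way of sets with no outgoing arc, as in the study of one-way bisections (Feige & Yahalom, 2003). Let a graph $(V,E)$ and a clique size $s$ be given. We may assume that $2\le s\le|V|$ and $\binom s2<|E|$.

Build a directed graph with one node for each vertex and a directed cycle of $|V|+1$ nodes for each edge. Add arcs from each cycle to the two endpoints of its edge. Call a set of nodes *closed* if no arc leaves it, and put $m=(|V|+1)\binom s2+s$. A closed set of size $m$ must consist of $\binom s2$ whole cycles and $s$ vertices that include all their endpoints. So it exists exactly when there is an $s$-clique.

Make each node an arm whose samples are uninformative. Number the arcs $1,\dots,r$. The tail of arc $k$ may fall at $k$, and its head may rise at $k$. With the remaining probability, an arm's mean is $1/2$. Set $\zeta=1/(4cr^2)$ and $\lambda=4c\,\zeta^{-r-1}$.

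A closed set incurs an expected penalty of at most $\lambda r^2\zeta^{r+2}=1$. Any other set incurs at least $\lambda\zeta^{r+1}=4c$. If there is an $s$-clique, then $R_\epsilon(\mathcal A)\le2c$. So $\mathcal A$ returns a set that is not closed with probability at most $1/2$, and makes more than $8c$ pulls with probability at most $1/4$. Simulating it for $8c$ pulls therefore finds a clique with probability at least $1/4$. This proves (a).

#### 4.2.2. A Single Arm

We use the following theorem of Manurangsi (2017). Under the Exponential Time Hypothesis, there is a function $\varrho(|V|)\to0$ such that no polynomial-time algorithm, given a graph $(V,E)$ and a number $s$, distinguishes between these cases:

- the graph has an $s$-clique;
- every $s$ vertices span at most $\varrho\binom s2$ edges.

The same reduction excludes randomized algorithms under the randomized hypothesis.

Put $A=28c$ and $q=\lfloor\binom s2/A\rfloor$. We may assume that $E\ne\emptyset$, and that $q\ge1$, since otherwise $s$ is bounded. Number the pairs $(v,i)\in V\times\{1,\dots,q\}$ as $k(v,i)=1,\dots,r$. There are two kinds of arms.

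- Each vertex $v$ is an arm with a uniformly random colour in $\{1,\dots,q\}$. Its samples reveal the colour and nothing else. Given its colour, it may rise at $k(v,i)$ for each *other* colour $i$. Otherwise its mean is $0$.
- Each edge $\{u,v\}$ and colour $i$ define a *candidate* arm with uninformative samples. It may fall at $k(u,i)$ and at $k(v,i)$. Otherwise its mean is $1/2$.

A candidate is *valid* if both endpoints have its colour. Set $\zeta=1/(4As)$ and $\lambda=As\,\zeta^{-r-1}$. Given the colours, the expected penalty is at most $4\lambda\zeta^{r+2}=1$ for a valid candidate. It lies between $As$ and $4As$ for an invalid candidate, and is at least $As$ for a vertex arm.

Our test simulates $\mathcal A$ on random colours for at most $As$ pulls, and accepts if $\mathcal A$ returns a valid candidate.

Suppose there is an $s$-clique. Pulling its vertices reveals a valid candidate, except with probability at most $\exp(-\binom s2/q)\le1/A$. Thus $R^*_\epsilon\le s+1+4s$, and $R_\epsilon(\mathcal A)\le7cs=As/4$. Each of the two ways to fail the test then has probability at most $1/4$, so the test accepts with probability at least $1/2$.

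Suppose instead that the second case holds. Let $U$ consist of the vertices pulled in the simulation, together with the endpoints of the returned candidate, if any. Then $|U|\le2As$. By averaging over $s$-sized subsets, $U$ spans at most $2A^2s^2\varrho$ edges. When a vertex joins $U$, its colour is uniform and independent of the colours seen before. So the expected number of monochromatic edges in $U$ is at most
$$2A^2s^2\varrho/q\le16A^3\varrho .$$
This bounds the acceptance probability, and it tends to zero. The test therefore distinguishes the two cases, which proves (b). $\square$

## 5. Conclusion

We have shown that PAC subset selection with independent arms can be solved within a constant factor of the Bayes optimum, provided the tolerance is slightly more than doubled. The algorithm retains LUCB's practice of sampling on both sides of the boundary, and needs to plan ahead for only one arm at a time. With no slack in the tolerance, such a guarantee is computationally out of reach.

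Our guarantee is an average over the prior, and does not hold separately on each instance as LUCB's does. The constant in our proof is also far too large to predict practical performance, and we have not tried to reduce it.

Two questions remain open. We do not know whether tolerance $(1+\eta)\epsilon$ suffices for a constant factor. For $m>1$, we also do not know whether one can compete with rivals that meet only the weaker Explore-$m$ requirement. Such a rival need only bound the number of much better arms, without checking each rejected arm.
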